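# Quantum Communication Bounds for Distributed and Robust Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether quantum messages lower the cost of Support Vector Machine (SVM) when the data are spread over $k$ nodes in the coordinator model. Suppose that the points lie in the unit ball of $\mathbb R^d$, the margin is at least $\rho$, and $d\ge 1/(\epsilon\rho^2)$. We show that estimating the margin within a factor $1\pm\epsilon$ takes $k\min\{d,1/(\epsilon\rho)^2\}$ qubits, up to polylogarithmic factors, even with shared entanglement. A classical protocol attains this bound. The hard instances have quasi-polynomially many points; with polynomially many, the lower bound loses an arbitrarily small power.

We also consider a constant fraction of outliers, in polylogarithmic dimension and with inverse polylogarithmic $\epsilon$. Two nodes that may discard $1+\delta$ times the prescribed number of points need $\tilde\Omega(1/\delta^2)$ qubits, which matches classical sampling. Both lower bounds rest on a DNF formula on $N$ variables with polylogarithmic width and approximate degree $\Omega(N)$.

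**Keywords and phrases** Distributed Algorithm, Quantum Communication Complexity, Approximate Degree, Outliers, SVM

## 1 Introduction

When the training set of an SVM is stored at many sites, communication is often the dominant cost. Liu, Ding, Huang and Xu [14] asked how small this cost can be in the coordinator model. For constant margin, their distributed Gilbert algorithm finds a $(1-\epsilon)$-approximation by sending $O(k/\epsilon)$ points. They proved an $\Omega(kd)$ lower bound for $\epsilon=O(1/d)$ by decoding $d$ bits from the solution, and they gave a protocol that removes outliers. Jin, Huang and Li [11] reduced the upper bound to $\tilde O(k(d+\sqrt{d/\epsilon}))$ numbers. Kane, Livni, Moran and Yehudayoff [13] studied two-party classification more generally.

A natural way to go further is to send qubits. This cannot shorten an explicit $d$-dimensional answer. Often, however, one wants only the margin, the label of a test point, or a quantum state encoding the hyperplane. For linear regression, short outputs of this kind do admit quantum savings [15]. For evaluating a linear classifier with a margin, Gilboa, Michaeli, Soudry and McClean [9] ruled out an exponential saving, which leaves room for a polynomial one.

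A quadratic saving looks plausible. Estimating an inner product within $\epsilon$ needs $\Omega(1/\epsilon^2)$ bits in high dimension [7], but only $\tilde O(1/\epsilon)$ qubits by amplitude estimation [5]. Set disjointness also becomes quadratically cheaper [1, 19]. Reductions from these two problems therefore give only the square root of the classical bound.

In this paper we show that SVM admits no such saving in the regimes below.

1. Estimating the margin takes $\tilde\Omega(k\min\{d,1/(\epsilon\rho)^2\})$ qubits on instances with quasi-polynomially many points (Theorem 6). A classical protocol matches this whenever $d\ge1/(\epsilon\rho^2)$ (Theorem 10). In particular, the $\Omega(kd)$ bound of [14] holds for quantum protocols that output a single number, already at constant margin and $\epsilon=1/(\sqrt d\,\mathrm{polylog}\,d)$.
2. With a constant fraction of outliers, the bi-criteria approximation of [14] takes $\tilde\Theta(1/\delta^2)$ qubits for two nodes, for suitable $d$ and $1/\epsilon$ polylogarithmic in $1/\delta$ (Theorem 12). These instances have polynomial size.
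3. For a small constant $\epsilon$, the first lower bound extends to labeling one fixed test point and to preparing one copy of the normal vector as a quantum state (Theorem 14).

We do not settle the range $d<1/(\epsilon\rho^2)$.

The underlying technique is a lower bound on the approximate degree of DNF formulas. For every constant $\beta>0$, Bun and Thaler [6] proved $\Omega(N^{1-\beta})$ for polylogarithmic width, and Sherstov [21] proved the same for constant width. These are the strongest earlier bounds that we know. We obtain $\Omega(N)$ for width $O(\log^5N)$. This also yields a two-party function on $O(N)$ bits with polylogarithmic nondeterministic communication complexity and linear quantum communication complexity. Belovs and Špalek [3] proved strong quantum *query* bounds for functions with short certificates, but their method is not known to transfer to communication.

Our construction follows the recursive plan of [6]. As in [21], each stage hides a symbol in a few new symbols. We do this by additive secret sharing followed by mixing, an operation from [10]; see [4] for the link between secret sharing and approximate degree. Treating a list through its symbol frequencies goes back to [2]. The new step is a bound on mixed differences that loses only a constant factor per stage, so that the recursion can run for $\Theta(\log\log N)$ stages.

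We treat one-class SVM first and two-class SVM at the end.

## 2 Preliminaries

### 2.1 SVM and Polytope Distance

Throughout, $P$ is a multiset of $n$ points in the unit ball of $\mathbb R^d$. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in $n$ and in the parameters displayed.

▶ **Definition 1** (One-class SVM). The margin of a unit vector $w$ is $\min_{p\in P}\langle w,p\rangle$. The largest margin is denoted by $\rho(P)$.

When $\rho(P)>0$, it equals the distance from the origin to $\mathrm{conv}(P)$; see [8].

▶ **Definition 2** (Margin estimation). The set $P$ is split among $k\ge2$ nodes, with the promise $\rho(P)\ge\rho$. With probability at least $2/3$, the coordinator must output a number in $[(1-\epsilon)\rho(P),(1+\epsilon)\rho(P)]$.

A $(1-\epsilon)$-approximation $x$ in the sense of [14] gives the valid estimate $(1-\epsilon)\|x\|$. Our lower bound therefore covers that problem too.

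### 2.2 The Quantum Coordinator Model

The nodes and the coordinator share an arbitrary state that is independent of the input. Local computation is free. In each step the coordinator performs a measurement, whose outcome tells it either to stop or to exchange one qubit in each direction with a particular node. The cost is the worst-case number of steps. Thus the choice of node may be adaptive, but it is classical. Classical protocols with public coins are a special case.

### 2.3 Approximate Degree

▶ **Definition 3.** For a finite alphabet $\Sigma$, a function $p:\Sigma^m\to\mathbb R$ has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ coordinates. For $f:\{0,1\}^N\to\{0,1\}$, the *approximate degree* $\widetilde{\deg}(f)$ is the least degree of a function $p$ with $\|p-f\|_\infty\le1/3$.

▶ **Lemma 4** ([16]). *If $p:\{0,1\}^m\to[-2,2]$ satisfies $p(y)-p(0)\ge1/5$ for all $y$ of Hamming weight one, then $p$ has degree at least $\sqrt{m/21}$.*

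Given $f$, define a two-party function $G_f$ as follows. Alice holds $N$ pairs of bits. For each pair, Bob holds one bit that selects a member and one bit that says whether to negate it. The value of $G_f$ is $f$ applied to the resulting $N$ bits.

▶ **Theorem 5** ([20]). *Computing $G_f$ with error at most $1/7$ requires at least $\widetilde{\deg}(f)/4-3$ qubits, even with shared entanglement.*

The *width* of a DNF is the largest number of literals in a term. If $f$ is a DNF, then Bob's input specifies a DNF $\varphi$ in Alice's variables $x$, with the same width and number of terms. We write $G_f(x,\varphi)=\varphi(x)$.

## 3 Quantum Communication Complexity of Distributed SVM

▶ **Theorem 6.** *Let $\epsilon\le1/30$ and $\rho\le1/8$, and suppose that*
$$M^*=\min\Big\{d,\ \frac{1}{\epsilon^2\rho^2\log^{10}(1/\epsilon\rho)}\Big\}$$
*is sufficiently large. Then margin estimation requires $\Omega(kM^*)$ qubits, even with at most $2^{\mathrm{polylog}\,M^*}$ points per node. For every constant $\beta>0$, it requires $\Omega(k(M^*)^{1-\beta})$ qubits with at most $(M^*)^{O_\beta(1)}$ points per node.*

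The proof is a reduction from the following problem.

▶ **Definition 7** ($k$-EVAL). Fix a DNF $f$. Node 1 holds an input $x$ of Alice, and nodes $2,\dots,k$ hold inputs $\varphi_2,\dots,\varphi_k$ of Bob. Decide whether $\varphi_i(x)=1$ for some $i$.

▶ **Theorem 8.** *For all large $N$ there is a DNF on $N$ variables with width $O(\log^5N)$ and approximate degree $\Omega(N)$. For every constant $\beta>0$ there is also one with width $O_\beta(\log N)$, with $N^{O_\beta(1)}$ terms, and with approximate degree $\Omega(N^{1-\beta})$.*

The second statement is known [21], and our proof yields it at no extra cost. We prove Theorem 8 in Section 3.2. The factor $k$ comes from the symmetrization argument of [18].

▶ **Lemma 9.** *Solving $k$-EVAL with error at most $1/3$ requires $\Omega(k(\widetilde{\deg}(f)-12))$ qubits.*

**Proof.** By constantly many repetitions, obtain a protocol with error $1/100$, and let $C$ be its cost. Fix any distribution on the inputs of $G_f$, and let $\mu_0$ be this distribution conditioned on $G_f=0$. If that event has probability zero, the constant answer 1 is correct.

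Otherwise, Alice and Bob act as follows. If $x$ has probability zero under $\mu_0$, Alice answers 1. If not, they choose a public uniform $j\in\{2,\dots,k\}$, and Bob plays node $j$. Alice plays everyone else, drawing the other formulas independently from $\mu_0(\cdot\mid x)$. If node $j$ is called more than $100C/(k-1)$ times, she stops and answers 1. Otherwise she returns the protocol's answer.

When $G_f=1$, the error is at most $1/100$. Under $\mu_0$, the whole input of the $k$ nodes is independent of $j$. Node $j$ is then called at most $C/(k-1)$ times in expectation, so the error is at most $2/100$.

This holds for every distribution. By the minimax theorem, $G_f$ has a protocol with worst-case error $3/100$ that sends at most $200C/(k-1)$ qubits. Now apply Theorem 5. ◀

### 3.1 From Formulas to Point Sets

**Proof of Theorem 6.** Let $f$ be a DNF from Theorem 8, of width $W$, and put $M=2N$. Taking $M$ to be a small constant multiple of $M^*$ ensures that
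$$M+2\le d,\qquad 160\,\epsilon\rho W\sqrt M\le1 .$$
Regard $x$ as a vector in $\{\pm1\}^M$, spanned by $e_1,\dots,e_M$, and let $e_0$ be one more basis vector. Set
$$r=2\rho,\quad \eta=\frac1{\sqrt M},\quad \theta=\frac{10\epsilon r}{\eta}\le\frac1{8W},\quad u=\frac{e_0+\eta x}{\sqrt2},\quad c=\sqrt2\,r e_0 .$$
Then $\|u\|=1$ and $\langle u,c\rangle=r$. For a literal "$x_i=\sigma$" and a term $T$, define
$$v_{i,\sigma}=\eta e_0-\sigma e_i,\qquad v_T=\sum_{(i,\sigma)\in T}v_{i,\sigma}-2\eta e_0 .$$
The nodes build their points without communication.

- Node 1 takes $c$, $2ru-c$, and $c-\theta Wv_{i,x_i}$ for $1\le i\le M$.
- Every other node takes $c+\theta v_T$ for each term $T$ of its formula.

We have $\|c\|=\|2ru-c\|=\sqrt2r$, $\|v_{i,\sigma}\|\le2$ and $\|v_T\|\le4W$. So all points lie in the unit ball.

Every point of node 1 has inner product exactly $r$ with $u$. If $x$ falsifies $j$ literals of $T$, then
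$$\langle u,c+\theta v_T\rangle=r+10\sqrt2\,\epsilon r\,(j-1).\tag{1}$$
This is always at least $r/2=\rho$, so the promise holds. If no term is satisfied, (1) gives $\rho(P)\ge r$.

Now suppose that a term $T$ is satisfied. Put weight $\lambda=W/(W+|T|)\in[1/2,1]$ on $c+\theta v_T$. Put weight $\lambda/W$ on $c-\theta Wv_{i,x_i}$ for each variable $i$ of $T$. This convex combination equals $c-\xi e_0$, where $\xi=2\lambda\theta\eta\in[10\epsilon r,20\epsilon r]$. Its midpoint with $2ru-c$ is $z=ru-\frac\xi2e_0$. Since $\xi\le2r/3$,
$$\|z\|^2=r^2-\frac{r\xi}{\sqrt2}+\frac{\xi^2}4\le r^2-\frac{r\xi}2\le(1-2\epsilon)^2r^2.\tag{2}$$
Thus $\rho(P)\le(1-2\epsilon)r$.

Because $(1+\epsilon)(1-2\epsilon)<1-\epsilon$, a margin estimate solves $k$-EVAL. Lemma 9 gives both bounds. ◀

### 3.2 A Narrow DNF with Linear Approximate Degree

**Proof of Theorem 8.** Fix a large power of two $m_0$ and a number of stages $h\ge1$. Define
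$$m_j=16^jm_0,\qquad \ell_0=1,\qquad \ell_{j+1}=\ell_j+\log_2m_j+2,\qquad \Sigma_j=\{0,1\}^{\ell_j}.$$
A *list of level $j$* is an element of $\Sigma_j^{m_j}$. We identify a blank $\bot$ and all triples $(i,e,a)\in[m_j]\times\{0,1\}\times\Sigma_j$ with distinct symbols of $\Sigma_{j+1}$. Such a triple is a *share*, and $(i,e)$ is its *tag*.

A list $y$ of level $j$ is encoded as a random list $\mathrm{Enc}(y)$ of level $j+1$ in two steps.

1. Independently for each $i$, choose $a_i\in\Sigma_j$ uniformly and set $b_i=a_i\oplus y_i$.
2. Let $\mu$ give mass $1/(4m_j)$ to each of the $2m_j$ shares $(i,0,a_i)$ and $(i,1,b_i)$, and mass $1/2$ to $\bot$. Output $m_{j+1}$ independent samples from $\mu$.

Now let $z$ be any list of level $h$. A symbol of $\Sigma_h$ is *derivable* if it occurs in $z$. For $j<h$, a symbol $\sigma\in\Sigma_j$ is derivable if there are $i$ and $a$ such that $(i,0,a)$ and $(i,1,a\oplus\sigma)$ are both derivable. Set $g(z)=1$ if $1\in\Sigma_0$ is derivable, and $g(z)=0$ otherwise. A derivation is a binary tree, so $g(z)=1$ is certified by at most $2^h$ entries of $z$.

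We need two facts.

- **Claim 1.** Let $z=\mathrm{Enc}^h(y)$ with $y\in\{0,1\}^{m_0}$. If $y=0$, then $g(z)=0$. Otherwise $g(z)=1$ with probability at least $9/10$.
- **Claim 2.** Let $m=m_j$, and let $p$ be a function of degree at most $D$ on the lists of level $j+1$. Put $D'=2D(D/m)^{1/4}$. Then $y\mapsto\mathbb E\,p(\mathrm{Enc}(y))$ is uniformly within $2\cdot4^{-D'}\|p\|_\infty$ of a function of degree at most $D'$.

**Proof of Claim 1.** By downward induction on $j$, every derivable symbol of $\Sigma_j$ occurs in $\mathrm{Enc}^j(y)$. This settles the case $y=0$.

Call all positions of level $h$ *alive*. A position $i$ of level $j<h$ is alive if each of the tags $(i,0)$ and $(i,1)$ was drawn by some alive position of level $j+1$. The symbol at an alive position is derivable. Being alive depends only on the tags drawn, and these are independent across levels.

We show that any $s$ fixed positions of one level are all dead with probability at most $10^{-s}$. This is clear at level $h$. If $s$ positions of level $j$ are dead, we can choose one tag for each so that all positions drawing the chosen tags are dead. There are $2^s$ choices. For each choice, the number $Z$ of such positions is binomial with parameters $16m_j$ and $s/(4m_j)$. By induction, the probability is at most
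$$2^s\,\mathbb E\,10^{-Z}=2^s\Big(1-\frac{0.9s}{4m_j}\Big)^{16m_j}\le(2e^{-3.6})^s\le10^{-s}.$$
Apply this to one position where $y$ equals 1. ◀

**Proof of Claim 2.** Assume $\|p\|_\infty=1$. For a distribution $\mu$ on $\Sigma_{j+1}$, let $\Phi(\mu)$ be the mean of $p$ on $16m$ independent samples from $\mu$. Then $\Phi$ is a polynomial of degree at most $D$ in the entries of $\mu$. Moreover $|\Phi|\le1$ on *all* distributions, including those that the encoding never produces.

Let $\pi_\sigma$ be the law of $(a,a\oplus\sigma)$ for uniform $a$, and let $U$ be uniform on $\Sigma_j^2$. Expanding $\pi_{y_i}=U+(\pi_{y_i}-U)$ gives
$$\mathbb E\,p(\mathrm{Enc}(y))=\sum_{S\subseteq[m]}q_S(y),\qquad q_S(y)=\int\Phi(\mu)\,\prod_{i\in S}d(\pi_{y_i}-U)\prod_{i\notin S}dU .$$
The integration is over the pairs $(a_i,b_i)$ that determine $\mu$. The function $q_S$ depends only on the coordinates in $S$. We bound it for $|S|=s\ge1$.

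Fix all the pairs. Let $F(t_1,\dots,t_{2s})$ be the value of $\Phi$ when the $2s$ shares belonging to $S$ have masses $t_1,\dots,t_{2s}$, the other shares keep mass $1/(4m)$, and $\bot$ takes the remainder. Then $F$ has degree at most $D$, and $|F|\le1$ on $[0,1/(4s)]^{2s}$. Consider the mixed difference
$$\Delta=\sum_{I\subseteq[2s]}(-1)^{2s-|I|}F\Big(\frac{\mathbf 1_I}{4m}\Big).$$
The term $I=[2s]$ is $\Phi(\mu)$. Every other term does not depend on the value of some share belonging to $S$. Both marginals of $\pi_{y_i}-U$ vanish, so those terms integrate to zero. We may therefore replace $\Phi(\mu)$ by $\Delta$ in the definition of $q_S$. Each $\pi_{y_i}-U$ has $\ell_1$ norm at most 2, so
$$|q_S(y)|\le2^s\max|\Delta|.\tag{3}$$

To bound $\Delta$, substitute $t_l=(1-\cos\phi_l)/(8s)$ and write
$$F=\sum_{\alpha}c_\alpha\prod_{l=1}^{2s}\cos(\alpha_l\phi_l),$$
where $\alpha$ ranges over nonnegative integer vectors with sum at most $D$. The mass $1/(4m)$ corresponds to the angle $\phi$ with $1-\cos\phi=2s/m$. Hence
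$$\Delta=\sum_\alpha c_\alpha\prod_l(\cos(\alpha_l\phi)-1).$$

Only vectors $\alpha$ with all entries positive contribute. There are $\binom{\lfloor D\rfloor}{2s}\le(eD/2s)^{2s}$ of them. By Parseval's identity their coefficients satisfy $\sum c_\alpha^2\le2^{2s}$. Cauchy–Schwarz then gives $\sum|c_\alpha|\le(eD/s)^s$.

We also have $1-\cos(\alpha_l\phi)\le\alpha_l^2(1-\cos\phi)$ and $\prod_l\alpha_l\le(D/2s)^{2s}$. Therefore
$$|\Delta|\le\Big(\frac{eD}s\Big)^s\Big(\frac{D^2}{2sm}\Big)^{2s}.$$
Combining this with (3) and $\binom ms\le(em/s)^s$,
$$\sum_{|S|=s}|q_S(y)|\le\Big(\frac{e^2D^5}{2s^4m}\Big)^s\le4^{-s}\qquad\text{whenever }s>D'.$$
Dropping all sets with $|S|>D'$ proves the claim. ◀

We now iterate Claim 2. Put
$$\kappa_j=m_0^{-(4/5)^j/2},\qquad D_j=2^{-24}\kappa_jm_j .$$
Since $\kappa_j=\kappa_{j+1}^{5/4}$, we have $2D_{j+1}(D_{j+1}/m_j)^{1/4}=D_j$. Also $D_j\ge16^jD_0$, where $D_0=2^{-24}\sqrt{m_0}$.

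Suppose that a function $p_h$ of degree at most $D_h$ is within $1/3$ of $g$ on all lists. Claim 2 successively gives $p_{h-1},\dots,p_0$, where $p_j$ has degree at most $D_j$ and approximates $\mathbb E\,p_{j+1}(\mathrm{Enc}(\cdot))$. Once $m_0$ exceeds an absolute constant, $\sum_j4\cdot4^{-D_j}\le1/100$. By induction, every $p_j$ is then bounded by 2, and the errors add up to at most $1/100$.

By Claim 1, every $y\ne0$ satisfies
$$p_0(y)-p_0(0)\ge\frac9{10}-\frac23-\frac2{100}>\frac15 .$$
This contradicts Lemma 4. So approximating $g$ needs degree more than $D_h$.

It remains to pass from symbols to bits without losing a factor of $\ell=\ell_h$. We use coset coding. Choose an $\ell\times4\ell$ matrix $\Lambda$ over $\mathbb F_2$ such that every nonempty sum of rows has Hamming weight at least $\ell/2$. By Hoeffding's inequality, a random matrix fails with probability at most $2^\ell e^{-9\ell/8}<1$. On $N=4\ell m_h$ bits, define
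$$f(w_1,\dots,w_{m_h})=g(\Lambda w_1,\dots,\Lambda w_{m_h}).$$
This is a DNF of width at most $4\ell2^h$, with at most $(m_h2^{4\ell})^{2^h}$ terms.

Let $p$ approximate $f$. Averaging $p$ over all preimages of a list gives a function that approximates $g$. A parity in the Fourier expansion of $p$ averages to zero unless its restriction to every block lies in the row space of $\Lambda$. In that case it touches at most $2\deg(p)/\ell$ blocks. Consequently
$$\widetilde{\deg}(f)\ge\ell D_h/2=2^{-27}\kappa_hN .$$

Note that $\ell=O(h\log m_h)$. For $h=\lceil\log_{5/4}\log_2m_0\rceil$ we get $\kappa_h\ge1/\sqrt2$ and $2^h=O(\log^{3.11}N)$, which proves the first statement. A large constant $h$ proves the second. Doubling $m_0$ changes $N$ by a bounded factor, so dummy variables give all large $N$. ◀

A satisfied term of $f$ can be named and checked with $\mathrm{polylog}\,N$ bits. With Theorem 5, this gives the separation of nondeterministic from quantum communication stated in the introduction.

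### 3.3 A Matching Classical Algorithm

The upper bound is essentially a combination of coordinate methods, as in [11], with random projection [12]. We include a short version that counts bits. Let $\tau=\epsilon\rho^2/(4\ln2n)$ and
$$F(w)=\tau\ln\sum_{p\in P}e^{-\langle w,p\rangle/\tau}+\frac{\|w\|^2}2 .$$

**Algorithm 1** Distributed random-direction descent

1. **INPUT:** A distributed point set $P$ with $\rho(P)\ge\rho$. Parameters $K=\Theta(d+\ln(2n)/\tau)$, $T=\Theta(K\log(1/\epsilon\rho))$ and $\zeta=\rho\sqrt\epsilon/40$.
2. **OUTPUT:** A unit vector with margin at least $(1-\epsilon)\rho(P)$.
3. Start from $w=0$, and repeat Lines 4 and 5 $T$ times.
4. Draw a public uniform $g\in\{\pm1\}^d$. Each node gives its points the weights $e^{-\langle w,p\rangle/\tau}$. It sends the logarithm of their total weight and their weighted mean of $\langle p,g\rangle$, each within $\zeta/(10\sqrt d)$.
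5. The coordinator broadcasts a number $\tilde s$ within $\zeta$ of $s=\langle\nabla F(w),g\rangle$. Everyone sets $w\leftarrow w-(\tilde s/K)g$.
6. Return $w/\|w\|$.

▶ **Theorem 10.** *With probability at least $0.9$, Algorithm 1 succeeds using $\tilde O(k(d+1/(\epsilon\rho^2)))$ bits. Margin estimation can be done within the same bound, and also with $\tilde O(k/(\epsilon\rho)^2)$ bits in any dimension.*

**Proof.** The second derivative of $F$ along $g$ is everywhere at most $B=d+\max_p\langle p,g\rangle^2/\tau$. By Hoeffding's inequality, we may choose $K\ge8(\mathbb EB^2)^{1/2}$. One step changes $F$ by at most
$$-\frac{s\tilde s}K+\frac{\tilde s^2B}{2K^2}\le\frac{\zeta^2-s^2}{2K}+\frac{(s^2+\zeta^2)B}{K^2}.$$
We have $\mathbb Es^2=\|\nabla F\|^2$ and $\mathbb Es^4\le3\|\nabla F\|^4$. By Cauchy–Schwarz, the expected change is at most $-\|\nabla F\|^2/(4K)+\zeta^2/K$.

Strong convexity gives $\|\nabla F\|^2\ge2(F-\min F)$, and initially $F-\min F\le1/2$. After $j$ steps, the expected gap is therefore at most $e^{-j/2K}/2+2\zeta^2$. So with probability $0.99$ the final gap is at most $\epsilon\rho^2/4$. Also, with probability $0.99$ all iterates have norm $O(\sqrt T)$, and then every message has logarithmic length.

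Since $\min F\le-\rho(P)^2/2+\tau\ln n$, the final $w$ satisfies
$$\min_p\langle w,p\rangle\ge\tfrac12\big(\|w\|^2+\rho(P)^2-\epsilon\rho^2\big)\ge(1-\epsilon)\rho(P)\|w\|.$$
The nodes can then report their smallest inner products, which yields an estimate.

For large $d$, let $w^*$ be the optimal unit vector. First apply a public random linear map into dimension $O(\log(2n)/(\epsilon\rho)^2)$. With probability $0.99$ it preserves all inner products within $P\cup\{w^*\}$ up to $\epsilon\rho$ [12]. The image of $w^*$ shows that the new margin is at least $(1-O(\epsilon))\rho(P)$. The image of $\rho(P)w^*\in\mathrm{conv}(P)$ shows that it is at most $(1+\epsilon)\rho(P)$. Rescale the points and $\epsilon$ by constants, and run Algorithm 1. ◀

## 4 Robust Distributed SVM

We now turn to outliers, using the approximation notion of [14]. The hyperplane $\langle w,\cdot\rangle=\omega$ with $\|w\|=1$ has *width* $\omega$. Its *outliers* are the points with $\langle w,p\rangle<\omega$.

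▶ **Definition 11.** Let $\rho_\gamma$ be the largest width of a hyperplane with at most $\gamma n$ outliers. An $(\epsilon,\delta)$-*approximation* is a hyperplane of width at least $(1-\epsilon)\rho_\gamma$ with at most $(1+\delta)\gamma n$ outliers.

For constant $\gamma$ and $\rho_\gamma$, sampling solves this problem. Round the points to accuracy $O(\epsilon)$ and send a uniform sample of $O(d/\delta^2)$ of them. With probability at least $2/3$, the sample gives the outlier fraction of every hyperplane within $\delta\gamma/2$ [22]. The coordinator takes the widest hyperplane whose sample fraction is at most $(1+\delta/2)\gamma$, and subtracts the rounding error from its width. The cost is $\tilde O(k+d^2\delta^{-2}\log(1/\epsilon))$ bits.

Amplitude estimation finds the outlier fraction of a single hyperplane from $O(1/\delta)$ quantum queries. Nevertheless, the dependence on $\delta$ cannot be improved.

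▶ **Theorem 12.** *For every small $\delta$ there are $d,1/\epsilon\le\mathrm{polylog}(1/\delta)$, $n\le\mathrm{poly}(1/\delta)$ and $\gamma\in[1/7,1/4]$ with the following property. Two nodes need $\Omega(\delta^{-2}/\mathrm{polylog}(1/\delta))$ qubits to find an $(\epsilon,\delta)$-approximation with probability $2/3$, even when $\rho_\gamma\ge1/3$.*

The hyperplane will encode a certificate for $G_f$. To check the certificate, its number of outliers must depend on bits of the inputs.

### 4.1 Storing a Table in Outlier Counts

▶ **Lemma 13.** *Let $q\ge3$ be odd, let $L\ge2^q$ be an integer, and put $T=Lq^22^{(q+1)/2}$. Let $A:\{\pm1\}^q\to\{\pm1\}$ satisfy $A(-y)=-A(y)$. Then there is a multiset of $T$ vectors $a\in\{\pm1\}^q$ such that, for every $y\in\{\pm1\}^q$,*
$$\Big|\#\{a:\langle a,y\rangle<0\}-\frac{T-LA(y)}2\Big|\le2^{q-2}.$$

**Proof.** Define $(\mathcal Mg)(y)=\sum_ag(a)\,\mathrm{sgn}\langle a,y\rangle$. The eigenvalues of $\mathcal M$ are $2^q$ times the Fourier coefficients of majority. Write $q=2\nu+1$. By [17, Theorem 5.19], a coefficient of degree $2j+1$ has absolute value
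$$\binom\nu j\binom{2\nu}{2j}^{-1}4^{-\nu}\binom{2\nu}\nu\ \ge\ \frac{2^{-\nu}}{(\nu+1)(2\nu+1)},$$
where the inequality uses the entropy bounds for binomial coefficients. On odd functions, $\mathcal M$ thus has an inverse of operator norm at most $q^22^{-q/2}$. Hence $\|L\mathcal M^{-1}A\|_2\le Lq^2$ and $\|L\mathcal M^{-1}A\|_1\le Lq^22^{q/2}$.

Round $L\mathcal M^{-1}A$ to a nearest integer-valued function $g$ with $g(-a)=-g(a)$. Then $\|g\|_1$ is even and at most $T$, and $\|\mathcal Mg-LA\|_\infty\le2^{q-1}$. Take $2\max\{g(a),0\}$ copies of each $a$, and add antipodal pairs until there are $T$ vectors. Exactly $(T-\mathcal Mg(y))/2$ of them have negative inner product with $y$. ◀

### 4.2 The Lower Bound with Outliers

**Proof of Theorem 12.** Let $f$ be the first formula of Theorem 8. A certificate for $G_f=1$ consists of a derivation tree and the input bits of Alice and Bob that determine its leaves. It has $\mathrm{polylog}\,N$ bits. Apart from the truth of the claimed input bits, it can be checked by a public circuit of size $\mathrm{polylog}\,N$.

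Convert this circuit into a 3-CNF $\Psi$ with $Q=\mathrm{polylog}\,N$ variables $y\in\{\pm1\}^Q$. By padding, assume that $\Psi$ has at most $Q$ clauses, each on three distinct variables. Store the claims about input bits in $R\le Q$ disjoint blocks of $q$ variables, where $q$ is odd and $2^q=\Theta(N)$.

Each block belongs to one node. The value $\sigma\cdot(1,j)$, with $\sigma=\pm1$ and $j\in\{\pm1\}^{q-1}$, claims that bit $j$ of that node's padded input equals $\sigma$. The function $A$ that is $1$ on true claims and $-1$ on false ones is odd. We have $G_f=1$ exactly when $\Psi$ has a satisfying assignment whose claims are all true.

Put $L=R2^q$, take $T$ from Lemma 13, and let $H=2RT$. Form the following multiset of inequalities $\langle a,y\rangle\ge b$.

- The trivial inequality $0\ge0$, taken $(Q+1)H$ times.
- For each $i$, the *choices* $y_i\ge1$ and $-y_i\ge1$, each taken $H$ times.
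- For each $i$, the *bounds* $y_i\ge-1$ and $-y_i\ge-1$, each taken $H$ times.
- For each clause, the inequality saying that its literals sum to at least $-1$, taken $H$ times.
- For each block $B$, the $T$ inequalities $\langle a,y_B\rangle\ge0$ that its owner obtains from Lemma 13.

Node 1 holds the first four groups. Set
$$t=QH+R(T-L)/2+L/4,\qquad\gamma=t/n,$$
where $n$ is the number of inequalities. Since $QH\le t\le(Q+1/4)H$ and $(5Q+1)H\le n\le7QH$, we have $\gamma\in[1/7,1/4]$.

By Lemma 13, a satisfying assignment violates at most $t$ inequalities if all its claims are true, and at least $t+L/2$ otherwise. As $t/L=O(QRq^2\sqrt N)$, we can choose $N=\delta^{-2}/\mathrm{polylog}(1/\delta)$ so that
$$(1+\delta)t<t+L/2<(Q+1)H.\tag{4}$$

Let $s=1/(100Q^3)$, $\epsilon=s^2$ and $r=1/(2\sqrt{1+s^2Q})$. Replace each inequality by the point
$$p(a,b)=\frac{e_0}2+\frac{a-bse_0}{4Q}\in\mathbb R^{Q+1}.$$
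These points lie in the unit ball, and the direction $e_0$ shows that $\rho_\gamma\ge1/3$.

Suppose that $G_f=1$, and let $y$ be a correct certificate. Consider the hyperplane of width $r$ with normal $(e_0+sy)/\sqrt{1+s^2Q}$. Its outliers are exactly the inequalities violated by $y$. So $\rho_\gamma\ge r$, and every $(\epsilon,\delta)$-approximation has width at least $(1-\epsilon)r$.

Conversely, suppose that some hyperplane has at most $(1+\delta)t$ outliers and width at least $(1-\epsilon)r\ge1/2-s^2Q$. Write its unit normal as $w_0e_0+sy$ with $y\in\mathbb R^Q$. By (4), the point $e_0/2$ is not an outlier, so $1-2s^2Q\le w_0\le1$. Every point $p(a,b)$ that is not an outlier then satisfies
$$\langle a,y\rangle\ge bw_0-4sQ^2\ge b-\frac1{10Q}.\tag{5}$$

By (5), at least one choice for each $i$ is an outlier. By (4), exactly one is, and no bound or clause is an outlier. Hence $y$ is within $1/(10Q)$, in every coordinate, of some $y^\circ\in\{\pm1\}^Q$. All coefficients lie in $\{0,\pm1\}$, so (5) gives $\langle a,y^\circ\rangle>b-1$, and therefore $\langle a,y^\circ\rangle\ge b$.

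Thus $y^\circ$ satisfies $\Psi$ and violates fewer than $t+L/2$ inequalities. All its claims must be true, so $G_f=1$.

Comparing the returned width with $(1-\epsilon)r$ therefore computes $G_f$. By Theorems 5 and 8, this takes $\Omega(N)$ qubits. ◀

### 4.3 Extension to Two-Class SVM

Label each $p\in P$ positive and each $-p$ negative. A hyperplane with unit normal $w$ and offset $b$ then has two-class margin $\min_p\langle w,p\rangle-|b|$. The optimum is $\rho(P)$, so Theorem 6 carries over. A small change to its construction also covers protocols that never report the margin. Call a hyperplane *good* if its margin is at least $1-10^{-5}$ times the optimum.

▶ **Theorem 14.** *Fix $\epsilon=1/100$. Under the assumptions of Theorem 6, its lower bounds also hold for each of the following two-class tasks.*

1. *With probability $2/3$, output the label that some good hyperplane gives to a fixed public point.*
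2. *Prepare at the coordinator a state within trace distance $10^{-5}$ of a mixture of states $\sum_iw_i|i\rangle$, each $w$ being the unit normal of a good hyperplane.*

**Proof.** Use the construction of Section 3.1. Take one more basis vector $e_*$, and add $re_*$ to every point of nodes $2,\dots,k$. The points stay in the unit ball, and $u$ still certifies the promise. Let $w$ be the normal of a good hyperplane. Its offset is at most $10^{-5}$ in absolute value.

Suppose that no term is satisfied. The midpoint of $c$ and $2ru-c$ is $ru$, so $\rho(P)=r$ and $\langle w,u\rangle\ge1-10^{-5}$. Hence $\|w-u\|<0.005$.

Suppose instead that a term is satisfied. By (1), the direction $u+0.1\sqrt2\,e_*$ has margin at least $r/\sqrt{1.02}$. So $w$ has margin at least $0.99r$. The convex hull contains $z+(\lambda r/2)e_*$, and $\|z\|\le0.98r$ by (2). It follows that $w_*\ge0.02$.

The point $e_*-0.01e_0$ is therefore labeled negative in the first case and positive in the second. Likewise, measuring the prepared state gives the outcome $*$ with probability at most $3.5\cdot10^{-5}$ in the first case and at least $3.9\cdot10^{-4}$ in the second. For either task, constantly many runs solve $k$-EVAL. ◀
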